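# How Accurately Can the Neyman-Pearson Threshold Be Detected?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neyman-Pearson (NP) oracle classifier compares the ratio of class conditional densities with a threshold that depends on the unknown distributions. To estimate this threshold, the plug-in theory of NP classification adds a detection condition of order $\underline\gamma$ to the usual margin assumption of order $\bar\gamma$. We ask how accurately the threshold can be estimated under these two conditions. For $\beta$-Hölder densities in dimension $d$, with $\beta\bar\gamma<d$, we show that the minimax risk is of order

$$\Big(\underline\gamma-\bar\gamma+\frac1{\log N}\Big)\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+d}}+n^{-\frac1{2\underline\gamma}},$$

where $n$ is the class 0 sample size and $N$ is the smaller of the two sample sizes. The constants stay bounded as the exponents approach each other. When the exponents differ, this single number is as hard to estimate as a whole density in sup norm, and the plug-in threshold is optimal, logarithm included. When they agree, a corrected threshold improves the first term by a full factor $\log N$.

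**Keywords:** Neyman-Pearson paradigm, detection condition, margin assumption, minimax rate, nonsmooth functional

## 1. Introduction

In classical binary classification, the optimal rule thresholds the regression function at the known level $1/2$. Under the Neyman-Pearson paradigm, the level has to be learned from data. This work determines how well that can be done.

### 1.1 The Oracle Threshold

Let $P_0$ and $P_1$ be the class conditional distributions, with densities $p_0$ and $p_1$, and let $r=p_1/p_0$. NP classification minimizes the type II error among classifiers whose type I error is at most $\alpha$ (Cannon et al., 2002; Scott and Nowak, 2005). By the Neyman-Pearson Lemma, the solution is $\mathbb I(r>C^*_\alpha)$, where

$$P_0(r>C_\alpha^*)=\alpha. \tag{1}$$

The number $C_\alpha^*$ is the slope of the optimal ROC curve at $\alpha$. It measures how much type II error is saved by relaxing the constraint. It is also the relative weight on type I error for which cost-sensitive classification returns the NP oracle.

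Tong (2013) developed plug-in NP classifiers under two assumptions on the mass of $r$ near $C_\alpha^*$. The margin assumption bounds the mass within distance $t$ from above by a multiple of $t^{\bar\gamma}$. The detection condition, introduced there to make the threshold estimable, bounds it from below by a multiple of $t^{\underline\gamma}$. With $n$ observations from class 0, $m$ from class 1 and $N=m\wedge n$, the proof of Theorem 2 in that paper bounds the overshoot of the plug-in threshold by a quantity of order

$$\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+d}}+\Big(\frac{\log n}{n}\Big)^{\frac1{2\underline\gamma}}.$$

The first term is the sup norm error of the estimated ratio. It looks wasteful, because (1) is a single integral equation in which local errors might average out. Can the threshold be detected more accurately than the ratio can be estimated?

We show that the answer is decided by the gap between the two exponents. The optimal first term is the sup norm rate multiplied by $\underline\gamma-\bar\gamma+1/\log N$. For any fixed positive gap, the sup norm rate cannot be improved. With no gap, the first term becomes

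$$N^{-\frac{\beta}{2\beta+d}}(\log N)^{-\frac{\beta+d}{2\beta+d}},$$

which is smaller than the minimax risk for a Hölder density at a single point.

### 1.2 Relation to Earlier Work

Later work on NP classification chooses the threshold as an order statistic of estimated scores (Zhao et al., 2016; Tong et al., 2018). Its aim is to control classification errors. Cadre et al. (2013) studied plug-in estimation of a density level with given probability content. In fair classification, Zeng et al. (2024) proved a minimax bound for an excess risk that contains a term due to threshold estimation. Their two-point argument is a counterpart of our Proposition 3, which is the easy part of our lower bound.

Under a nonvanishing gradient and enough smoothness, Chen and Gao (2025) estimate the mass of an upper level set at rate $N^{-\beta/(2\beta+1)}$. A nonvanishing gradient gives $\bar\gamma=\underline\gamma=1$. Our result shows that these exponents alone do not permit such a rate for the threshold when $1<\beta<d$. We know of no earlier minimax analysis of $C_\alpha^*$ under the margin and detection conditions.

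We treat $C^*_\alpha$ as a nonsmooth functional. Polynomial approximation for upper bounds and moment matching for lower bounds come from Lepski et al. (1999) and Cai and Low (2011). Applied at a single bandwidth, that method estimates the $L_1$ norm of a univariate function at rate $(N\log N)^{-\beta/(2\beta+1)}$ (Han et al., 2020). To gain a larger power of the logarithm, we multiply estimators of different resolutions and truncate the sum of their resolution levels. Such truncations were used for functionals of fixed degree by Kerkyacharian and Picard (1996) and Robins et al. (2008).

Two difficulties in the lower bound are specific to the present problem. First, a continuous ratio that oscillates across the threshold places mass near it, and this mass helps detection. We therefore need moment matching priors under which crossings are rare. Second, both conditions must hold at every scale around the exact solution of (1), which fluctuates under a product prior. We remove the fluctuation by a correction that the data cannot detect.

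### 1.3 Application to Anomaly Detection

In anomaly detection, class 0 is the normal class and $n\gg m$. Since (1) involves only a $P_0$-probability, one might hope that abundant normal data determine the threshold. Our lower bound holds even when $p_0$ is known. Unless $d=1$ and $\beta\le1/2$, normal observations beyond the first $m$ do not change the minimax rate.

Section 2 fixes the model. Section 3 proves the upper and lower bounds for the threshold on the density ratio. Section 4 treats the threshold on the regression function. Three technical lemmas are proved in the Appendix.

## 2. Notations and Definitions

The feature space is $[0,1]^d$, and $|S|$ is the Lebesgue measure of a set $S$. Let $\lfloor\beta\rfloor$ be the largest integer strictly smaller than $\beta$. For other arguments, $\lfloor\cdot\rfloor$ is the usual integer part. The class $\Sigma(\beta,L)$ consists of functions whose derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are bounded by $L$, and whose derivatives of order $\lfloor\beta\rfloor$ are Hölder with exponent $\beta-\lfloor\beta\rfloor$ and constant $L$. We write $Pg=\int g\,dP$.

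**Condition 1** *There is a number $C_\alpha^*$ satisfying (1), and the following hold.*

*i) $p_0,p_1\in\Sigma(\beta,L)$ and $p_0\ge\mu_{\min}>0$.*

*ii) (Margin assumption) $P_0(|r-C_\alpha^*|\le t)\le C_0t^{\bar\gamma}$ for all $t\ge0$.*

*iii) (Detection condition) For $0\le t\le t_0$, where $0<t_0\le 1$,*

$$P_0(C_\alpha^*-t\le r\le C_\alpha^*)\wedge P_0(C_\alpha^*\le r\le C_\alpha^*+t)\ge C_1t^{\underline\gamma}.$$

Up to rescaling the cube and the choice of Hölder norm, these are the assumptions of Theorem 2 in Tong (2013). Denote by $\mathcal P$ the set of pairs $(p_0,p_1)$ that satisfy them.

**Definition 1** *Given independent i.i.d. samples of sizes $n$ from $P_0$ and $m$ from $P_1$, the minimax risk is*

$$\mathcal R_{m,n}=\inf_{\hat C}\sup_{\mathcal P}\mathbb E|\hat C-C_\alpha^*|.$$

*The value $n=\infty$ means that $p_0$ is known.*

Put $\gamma_{\max}=1/(\beta\wedge1)$. Only exponents $\bar\gamma\le\underline\gamma\le\gamma_{\max}$ need to be considered. The first inequality follows by letting $t\to0$. For the second, parts i) and ii) already imply iii) with exponent $\gamma_{\max}$ and small enough constants.

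To see this, recall that a measurable partition $S_1,S_2,S_3$ of a convex body of diameter $D$ satisfies $|S_3|\ge D^{-1}\operatorname{dist}(S_1,S_2)(|S_1|\wedge|S_2|)$ (Lovász and Simonovits, 1993). Take $S_1=\{r\le C_\alpha^*\}$ and $S_2=\{r>C_\alpha^*+t\}$, whose distance is at least a multiple of $t^{\gamma_{\max}}$. Either $|S_3|\ge\alpha/(2L)$, or both $|S_1|$ and $|S_2|$ are bounded below. This proves the claim on one side of $C^*_\alpha$, and the other side is symmetric.

We fix $\gamma_0\in(0,1)$ and work in the range

$$\gamma_0\le\bar\gamma\le\underline\gamma\le\gamma_{\max},\qquad \beta\bar\gamma\le d-\gamma_0. \tag{2}$$

The generic constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\alpha,\beta,d,L,\mu_{\min},C_0,C_1,t_0,\gamma_0$. They do not depend on the two exponents. We always assume that $N=m\wedge n$ is large in terms of the same quantities, and write

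$$\varepsilon=\Big(\frac{\log N}{N}\Big)^{\frac\beta{2\beta+d}},\qquad \vartheta=\underline\gamma-\bar\gamma+\frac1{\log N}.$$

Every estimator is projected at the very end onto $[0,L/\mu_{\min}]$, which contains $C_\alpha^*$.

## 3. Threshold for the Ratio of Class Conditional Densities

**Theorem 1** *Let $L\ge2$ and $\mu_{\min}\le1/2$. Let $C_0$ be large enough, and $C_1,t_0$ small enough, in terms of $\alpha,\beta,d,\gamma_0$. Then, uniformly over the exponents in (2),*

$$\mathcal R_{m,n}\asymp\Big(\underline\gamma-\bar\gamma+\frac1{\log N}\Big)\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+d}}+n^{-\frac1{2\underline\gamma}}.$$

The upper bound follows from Propositions 1 and 2, and holds for all values of the constants. The lower bound follows from Propositions 3 and 4. It needs some restriction on the constants, since $\mathcal P$ could otherwise be empty.

### 3.1 The Plug-in Threshold

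Split each sample into three parts of nearly equal size. Let $\hat P_0$ be the empirical measure of the third part of the class 0 sample. If $p_0$ is known, take $\hat P_0=P_0$ and simulate the other two parts. Put

$$U_n=\sup_t|\hat P_0(r>t)-P_0(r>t)|.$$

The Dvoretzky-Kiefer-Wolfowitz inequality gives $\mathbb P(U_n>x)\le2e^{-cnx^2}$, and hence

$$\mathbb E\,U_n^{1/\underline\gamma}\lesssim n^{-1/(2\underline\gamma)}. \tag{3}$$

Let $1/h=\lceil(N/\log N)^{1/(2\beta+d)}\rceil$. Let $\Pi_j$ be the orthogonal projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the grid of cubes of side $2^{-j}h$. Its kernel $\Pi_j(x,y)$ vanishes unless $x$ and $y$ lie in the same cube. Moreover,

$$|\Pi_j(x,y)|\lesssim2^{jd}h^{-d},\qquad\|\Pi_jp-p\|_\infty\lesssim2^{-j\beta}\varepsilon\quad\text{for }p\in\Sigma(\beta,L). \tag{4}$$

Let $\tilde p_i(x)$ be the average of $\Pi_0(x,X)$ over the first part of the class $i$ sample, and let $\tilde r=\tilde p_1/(\tilde p_0\vee\mu_{\min})$. Apply Bernstein's inequality to the $O(h^{-d})$ coefficients of these estimators. Together with (4), it gives a constant $A$ such that

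$$\mathcal E=\{\|\tilde r-r\|_\infty\le A\varepsilon\}$$

has probability at least $1-1/N$. The plug-in threshold is

$$\tilde C_\alpha=\min\{t:\hat P_0(\tilde r>t)\le\alpha\}.$$

The following bound is essentially that of Tong (2013).

**Proposition 1** *There is a constant $A'$ such that $|\tilde C_\alpha-C_\alpha^*|\le A\varepsilon+A'U_n^{1/\underline\gamma}$ on $\mathcal E$. Consequently, $\mathcal R_{m,n}\lesssim\varepsilon+n^{-1/(2\underline\gamma)}$.*

**Proof** Define $\bar C$ like $\tilde C_\alpha$, with $r$ in place of $\tilde r$. On $\mathcal E$ we have $|\tilde C_\alpha-\bar C|\le A\varepsilon$. If $y\le t_0$ and $C_1y^{\underline\gamma}>U_n$, the detection condition gives

$$\hat P_0(r>C_\alpha^*+y)<\alpha<\hat P_0(r\ge C_\alpha^*-y),$$

so $|\bar C-C_\alpha^*|\le y$. If no such $y$ exists, then $U_n^{1/\underline\gamma}\gtrsim1$, and the claim holds because $r$ is bounded. The risk bound follows from (3). ∎

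### 3.2 A Corrected Threshold

Proposition 1 proves the upper bound in Theorem 1 when $\vartheta$ is bounded below. In this subsection we assume $\vartheta\le\vartheta_0$ for a small constant $\vartheta_0$.

Where $\tilde r$ cannot decide whether $r>t$, we replace the indicator by a polynomial in $p_1-tp_0$ and estimate that polynomial almost without bias. Set

$$K=\lfloor c_0\log N\rfloor,\qquad J=\lceil\vartheta\log N+\gamma_{\max}\rceil,\qquad\tau=\frac{24ALJ}{\mu_{\min}K}\,\varepsilon\asymp\vartheta\varepsilon,$$

where $c_0\le1$ is a small constant. Taking $\vartheta_0\le c_0/4$ ensures $2J\le K$. Let $Q(u)=\sum_{l=0}^Kq_lu^l$ be the polynomial of Lemma 1, and define

$$\mathcal A_t=\{|\tilde r-t|\le A\varepsilon\},\qquad\mathcal B_t=\{\tilde r>t+A\varepsilon\},\qquad u_t=\frac{p_1-tp_0}{2AL\varepsilon}.$$

From the second part of each sample, draw $K$ disjoint batches whose sizes are independent Poisson variables with mean $N'=N/(6K)$. The observations run out with probability at most $2e^{-cN}$, and in that case we return $\tilde C_\alpha$. Up to this negligible event, the batches $\mathcal S_0^i,\mathcal S_1^i$, $1\le i\le K$, are independent Poisson processes with intensities $N'p_0$ and $N'p_1$.

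Put $\Lambda_0=\Pi_0$ and $\Lambda_j=\Pi_j-\Pi_{j-1}$ for $j\ge1$. An unbiased estimator of $\Lambda_ju_t(x)$ is

$$\hat u^{i}_{t,j}(x)=\frac1{2AL\varepsilon N'}\Big(\sum_{X\in\mathcal S_1^i}\Lambda_j(x,X)-t\sum_{X\in\mathcal S_0^i}\Lambda_j(x,X)\Big).$$

**Definition 2** *For a large integer constant $B$, let*

$$\hat Q_t=q_0+\sum_{l=1}^Kq_l\sum_{j_1+\dots+j_l\le BK}\ \prod_{i=1}^l\hat u^i_{t,j_i},\qquad\hat F(t)=\hat P_0\big(\mathbb I_{\mathcal B_t}+\mathbb I_{\mathcal A_t}\hat Q_t\big).$$

*Let $\mathcal T=\{t\in\tau\mathbb Z:|t-\tilde C_\alpha|\le3A\varepsilon\}$. The corrected threshold $\hat C_\alpha$ is the smallest $t\in\mathcal T$ with $\hat F(t)\le\alpha$, or $\tilde C_\alpha$ if there is none.*

**Proposition 2** *The constants $B,c_0,\vartheta_0$ can be chosen so that, for $\vartheta\le\vartheta_0$,*

$$\sup_{\mathcal P}\mathbb E|\hat C_\alpha-C_\alpha^*|\lesssim\vartheta\varepsilon+n^{-1/(2\underline\gamma)}.$$

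**Proof** Condition on the first parts of the samples, and suppose that $\mathcal E$ holds. Write $\hat F(t)=\hat P_0s_t+\xi_t$, where

$$s_t=\mathbb I_{\mathcal B_t}+\mathbb I_{\mathcal A_t}Q(u_t),\qquad\xi_t=\hat P_0Y_t,\qquad Y_t=\mathbb I_{\mathcal A_t}\big(\hat Q_t-Q(u_t)\big).$$

*Step 1: the smoothed indicator locates the threshold.* We have $r>t$ on $\mathcal B_t$ and $r<t$ outside $\mathcal A_t\cup\mathcal B_t$. On $\mathcal A_t$ we have $|r-t|\le2A\varepsilon$, so $|u_t|\le1$. Lemma 1 gives

$$0\le s_t\le1,\qquad|s_t-\mathbb I(r>t)|\le(\tau/|r-t|)^J.$$

Let $t=C_\alpha^*+y$ with $R\tau\le y\le5A\varepsilon$, where $R\ge4$. Then $s_t\le\phi(r)$, where $\phi(v)=\min\{1,\tau/(t-v)_+\}^J$. Since $\phi$ is monotone with values in $[0,1]$, we have $\hat P_0\phi(r)\le P_0\phi(r)+U_n$.

On $\{r\le C_\alpha^*+y/2\}$ we have $t-r\ge(y/2)\vee|r-C_\alpha^*|$. Splitting this set dyadically according to $t-r$ yields

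$$\begin{aligned}P_0\phi(r)&\le P_0(r>C_\alpha^*+y/2)+\sum_{i\ge0}\Big(\frac{2\tau}{2^iy}\Big)^JC_0(2^iy)^{\bar\gamma}\\&\le\alpha-C_1(y/2)^{\underline\gamma}+2C_0(2/R)^Jy^{\bar\gamma},\end{aligned}$$

where we used $J\ge\bar\gamma+1$. Since $y\ge N^{-1/2}$ and $J\ge(\underline\gamma-\bar\gamma)\log N$, we have $2^{-J}\le y^{\underline\gamma-\bar\gamma}$. The last term is therefore at most $8C_0y^{\underline\gamma}/R$.

Take $R$ large and argue symmetrically below $C^*_\alpha$. For a constant $c_1>0$ and all $R\tau\le y\le5A\varepsilon$, we obtain

$$\hat P_0s_{C_\alpha^*+y}\le\alpha-c_1y^{\underline\gamma}+U_n,\qquad\hat P_0s_{C_\alpha^*-y}\ge\alpha+c_1y^{\underline\gamma}-U_n. \tag{5}$$

*Step 2: the error $\xi_t$ is negligible.* Fix $t$ with $|t-C_\alpha^*|\le5A\varepsilon$, and let $x\in\mathcal A_t$. By (4), we have $\sum_j\Lambda_ju_t(x)=u_t(x)$ and

$$|\Lambda_ju_t(x)|\le C2^{-j\beta},\qquad\mathbb E\,\hat u^i_{t,j}(x)^2\lesssim1+\frac{2^{jd}}{N'h^d\varepsilon^2}\lesssim2^{jd}.$$

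The last step uses $Nh^d\varepsilon^2\asymp\log N\ge K$, so these constants do not depend on $c_0$.

The batches are independent and $|q_l|\le3^K$. Hence, for $B$ large enough,

$$|\mathbb EY_t(x)|\le3^K\sum_{l=1}^KC^l\sum_{j_1+\dots+j_l>BK}2^{-\beta(j_1+\dots+j_l)}\le C^K2^{-\beta BK/2}\le2^{-K}.$$

For each $l$, the definition of $\hat Q_t$ retains at most $2^{BK+l}$ products. Each has $L_2$ norm at most $C^l2^{dBK/2}$. Thus $\mathbb EY_t(x)^2\le C^K$, and we choose $c_0$ so small that this is at most $h^{-\gamma_0/2}$.

The restrictions of $Y_t$ to different grid cubes $I$ of side $h$ are independent, and $\hat P_0$ is independent of $Y_t$. Therefore

$$\mathbb E\xi_t^2\lesssim4^{-K}P_0(\mathcal A_t)^2+h^{-\gamma_0/2}\Big(\frac{P_0(\mathcal A_t)}n+\sum_IP_0(\mathcal A_t\cap I)^2\Big).$$

The margin assumption gives $P_0(\mathcal A_t)\lesssim\varepsilon^{\bar\gamma}$. By (2), both $1/n$ and $P_0(I)$ are $\lesssim h^d\lesssim\varepsilon^{\bar\gamma}h^{\gamma_0}$. It follows that $\mathbb E\xi_t^2\lesssim\varepsilon^{2\bar\gamma}N^{-c_2}$ for a constant $c_2>0$.

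Let $\mathcal E'$ be the event that $|\xi_t|\le\tau^{\underline\gamma}$ for all $t\in\tau\mathbb Z$ within $5A\varepsilon$ of $C_\alpha^*$. There are $O(K)$ such points, and $\tau\gtrsim\varepsilon/K$. If $\vartheta_0\le c_2/4$, Markov's inequality gives

$$\mathbb P(\mathcal E'^c)\lesssim K^{1+2\gamma_{\max}}N^{\underline\gamma-\bar\gamma-c_2}\lesssim N^{-c_2/2}.$$

*Step 3: conclusion.* Put $y_0=R'(\tau+U_n^{1/\underline\gamma})$. Choose the constant $R'\ge R\vee A'$ so large that $c_1y_0^{\underline\gamma}>\tau^{\underline\gamma}+U_n$. Proposition 1 and Definition 2 give

$$|\hat C_\alpha-C_\alpha^*|\le4A\varepsilon+y_0. \tag{6}$$

If $y_0>A\varepsilon/2$, this is at most $9y_0$.

Otherwise $\mathcal T$ lies within $5A\varepsilon$ of $C_\alpha^*$ and contains every grid point within $y_0+\tau$ of it. On $\mathcal E'$, (5) shows that the points of $\mathcal T$ satisfy $\hat F(t)>\alpha$ when $t\le C_\alpha^*-y_0$, and $\hat F(t)<\alpha$ when $t\ge C_\alpha^*+y_0$. Hence $|\hat C_\alpha-C_\alpha^*|\le y_0+\tau$.

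Using (6) on $\mathcal E\setminus\mathcal E'$, we find that the risk is $\lesssim\mathbb Ey_0+\varepsilon N^{-c_2/2}+1/N$. Now (3) completes the proof. ∎

### 3.3 Lower Bounds

If $\underline\gamma\le1$, then $n^{-1/(2\underline\gamma)}\le N^{-1/2}\lesssim\vartheta\varepsilon$. The second term of Theorem 1 therefore needs a separate proof only for $\underline\gamma>1$. In that case, put

$$\langle x\rangle=\operatorname{sgn}(x)|x|^{1/\underline\gamma},\qquad T_w(x)=\tfrac12\big(\langle x+w\rangle+\langle x-w\rangle\big).$$

The function $T_w$ is increasing and is Hölder with exponent $1/\underline\gamma\ge\beta$ and constant 2. It satisfies

$$T_w(\pm w)=\pm\tfrac12(2w)^{1/\underline\gamma},\qquad\tfrac12|x\mp w|^{1/\underline\gamma}\le|T_w(x)-T_w(\pm w)|\le2|x\mp w|^{1/\underline\gamma}. \tag{7}$$

**Proposition 3** *Under the assumptions of Theorem 1, if $\underline\gamma>1$, then $\mathcal R_{m,n}\gtrsim n^{-1/(2\underline\gamma)}$.*

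**Proof** Let $w=cn^{-1/2}$, and let $p_1$ be proportional to $1+c_*T_w(\alpha-x_1)$ for a small constant $c_*$. Let $p_0^\pm=1\pm wg(x_1)$, where $g$ is smooth, vanishes near $\alpha$, and satisfies $\int_0^\alpha g=1=-\int_\alpha^1g$.

In a fixed neighborhood of $\{x_1=\alpha\}$, both ratios equal $p_1$. Outside it they stay above or below the central value by a fixed amount, according to the side. Since $P_0^\pm(x_1<\alpha\mp w)=\alpha$, the thresholds are the values of $p_1$ at $x_1=\alpha\mp w$.

By (7), both pairs belong to $\mathcal P$, and their thresholds differ by an amount of order $w^{1/\underline\gamma}$. The Kullback-Leibler divergence between the two laws of the data is $\lesssim nw^2$. The two-point method (Tsybakov, 2009, Theorem 2.2) finishes the proof. ∎

**Proposition 4** *Under the assumptions of Theorem 1, $\mathcal R_{m,n}\gtrsim\vartheta\varepsilon$. This holds even if the class with the larger sample is known to be uniformly distributed.*

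**Proof** Replacing $\underline\gamma$ by $\bar\gamma+c(\underline\gamma-\bar\gamma)$ shrinks $\mathcal P$ and changes $\vartheta$ by a bounded factor. We may therefore assume $\beta\underline\gamma\le d-\gamma_0/2$.

*Step 1: parametrization.* We construct functions $f$ with a common integral and bounded $\beta$-Hölder norms. For a small constant $c_*$, set

$$\begin{aligned}&p_0=1,\quad p_1\propto1+c_*f,\quad\omega(v)=1&&\text{if }m\le n,\\&p_1=1,\quad p_0\propto1-c_*f,\quad\omega(v)=1-c_*v&&\text{if }n<m.\end{aligned}$$

Condition 1 i) then holds, and $r=\Psi(f)$ for one increasing bi-Lipschitz function $\Psi$. The number $\Psi(t)$ solves (1) exactly when

$$H_f(t):=\int\omega(f)\big(\mathbb I(f>t)-\alpha\big)\,dx=0.$$

It suffices to verify the margin and detection conditions for $f$ under Lebesgue measure.

Let $g_0$ be half the volume of a ball of radius $1/16$. In this proof we use the parameters

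$$h=\Big(\frac{c_3\log N}N\Big)^{\frac1{2\beta+d}},\qquad K=\lceil\log N\rceil,\qquad J=1+\lfloor c_4(\underline\gamma-\bar\gamma)\log N\rfloor,$$

$$\kappa=\frac{g_0J}{80K},\qquad\Delta=\frac{\kappa h^\beta}2\asymp\vartheta\varepsilon.$$

The constant $c_3$ is chosen in Step 5. Since $\Delta$ is polynomially small in $N$, we can choose $c_4$ so that $J\le K$ and

$$e^{5J}\Delta^{\underline\gamma}\lesssim\Delta^{\bar\gamma}. \tag{8}$$

Let $\mu_+,\mu_-$ be given by Lemma 2 with $\rho=g_0/2$, and put $q=\mu_+(v>0)\ge e^{-4J}$. For each sign $\nu$, we build a prior under which $H_f(\nu\Delta)=0$ with probability at least $0.99$.

*Step 2: the background.* Let $\varphi$ be smooth and nondecreasing, with $\varphi(x)=x$ near 0 and $\varphi(x)=\operatorname{sgn}(x)$ for $|x|\ge(\alpha\wedge(1-\alpha))/4$. For $z$ in a small fixed neighborhood of $\alpha$, start from

$$f_0(x)=\begin{cases}\varphi(z-x_1),&\underline\gamma\le1,\\T_w(\varphi(z-x_1)),\quad 2w=(2\Delta)^{\underline\gamma},&\underline\gamma>1.\end{cases}$$

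Outside a slab, this function is constant on each side. We modify it in a few small, fixed, disjoint balls outside the slab. To *insert* $g$ in a ball means to replace $f_0$ by $(1-\chi)f_0+\chi g$. Here $\chi$ is a fixed smooth cutoff with values in $[0,1]$, supported in the ball and equal to 1 near its center. Let $\varrho$ denote the distance to that center.

- If $\underline\gamma\le1$, insert the two functions $\pm\Delta+\varrho^{d/\underline\gamma}$ on the positive side, and the two functions $\pm\Delta-\varrho^{d/\underline\gamma}$ on the negative side.
- In both cases, insert $-3h^\beta-\varrho^{d/\bar\gamma}\chi_0(\varrho/h^{\beta\bar\gamma/d})$ on the negative side. Here $\chi_0$ is smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$.

The powers of $\varrho$ exceed $\beta$, and the derivatives of order $k\ge1$ of the inserted functions are $O(\varrho^{\beta-k})$. Hence $f_0$ has bounded Hölder norm. In the parts of the balls where $\chi<1$, it is bounded away from zero. It equals $-3h^\beta$ on a ball $\mathcal V$ of radius $h^{\beta\bar\gamma/d}$.

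Outside the ball of the last insertion, for each $\nu$ and all small $t$,

$$|\{0\le f_0-\nu\Delta\le t\}|\asymp|\{0\le\nu\Delta-f_0\le t\}|\asymp t^{\underline\gamma}. \tag{9}$$

For $\underline\gamma>1$, this follows from (7). For $\underline\gamma\le1$, the set $\{\varrho^{d/\underline\gamma}\le t\}$ has volume proportional to $t^{\underline\gamma}$. This gives the lower bounds. The upper bounds follow from subadditivity of $t^{\underline\gamma}$, since the slab adds only $O(t)$.

In the ball of the last insertion, $|f_0-\nu\Delta|\le t$ with $t$ small forces $t\ge2h^\beta$ and $\varrho\le2t^{\bar\gamma/d}$. This ball therefore contributes volume $O(t^{\bar\gamma})$.

Finally,

$$W:=H_{f_0}(-\Delta)-H_{f_0}(\Delta)\asymp\Delta^{\underline\gamma}$$

does not depend on $z$. On the other hand, $H_{f_0}(\Delta)=z-\alpha+O(c_*)+o(1)$ is continuous in $z$. For small $c_*$, we can thus give $H_{f_0}(\Delta)$ any sufficiently small value without changing $W$.

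*Step 3: the bumps.* Let $\psi$ and $\Phi$ have compact support in $\{\|x\|<1/2\}$ and integral zero. Take $\psi$ smooth, with $|\psi|\le1$ and $\psi=1$ on $\{\|x\|\le1/8\}$. Take $\Phi$ with bounded $\beta$-Hölder norm, such that $\Phi\le1$ for $\|x\|\ge1/8$ and

$$\Phi(x)=\begin{cases}3,&\|x\|\le1/16,\\3-\zeta(16\|x\|-1),&1/16\le\|x\|\le1/8.\end{cases}$$

Here $\zeta:[0,1]\to[0,2]$ is an increasing bijection. For $\underline\gamma\le1$, we take $\zeta(x)=2x^{\lfloor\beta\rfloor+1}$.

For $\underline\gamma>1$, the bumps must cross the threshold steeply. Let $Z$ consist of the points $i/K$, $0\le i\le2K$, and the points $v\pm\kappa/2$, where $v$ is $\kappa$ or a positive atom of $\mu_+$ or $\mu_-$. Then $\#Z\lesssim K$. Let the derivative of $\zeta^{-1}$ be proportional to $(K\operatorname{dist}(\cdot,Z))^{\underline\gamma-1}$.

This last function is at most 1. At least half of any interval $I\subset[0,2]$ is at distance $|I|/(4\#Z)$ or more from $Z$, so its integral over $I$ is $\gtrsim|I|^{\underline\gamma}$. The normalizing constant is therefore of order one, and $\zeta$ is Hölder with exponent $1/\underline\gamma\ge\beta$ and bounded constant.

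Let $v$ be $\pm\kappa$ or an atom of $\mu_+$ or $\mu_-$. In both cases we claim that, for all $t>0$,

$$\big|\{\|x\|\le1/2:|\Phi+v\psi-3-\nu\kappa/2|\le t\}\big|\lesssim(Kt)^{\bar\gamma}. \tag{10}$$

This is trivial for $t\ge\kappa/4$, because $K\kappa\gtrsim1$. For $t<\kappa/4$ and $v<0$, the set is empty. For $t<\kappa/4$ and $v>0$, it is an annulus of volume $\lesssim\zeta^{-1}(u+t)-\zeta^{-1}(u-t)$, where $u=v-\nu\kappa/2\ge\kappa/2$. If $\underline\gamma\le1$, this is $\lesssim t/u\lesssim Kt$. If $\underline\gamma>1$, it is $\lesssim t(Kt)^{\underline\gamma-1}$ because $u\in Z$. Since the volume is also at most 1, (10) follows.

A *bump with height $v$ and dilation $\ell\in[1,2]$* is the function

$$h^\beta(\Phi+v\psi)\Big(\frac{x-x_0}{\ell h}\Big),$$

where $x_0$ is the center of a cube of side $2h$ inside $\mathcal V$. The dilation is 1 unless stated otherwise. Adding a bump preserves $\int f$, and hence also $\int\omega(f)$. It increases $H_f(\nu\Delta)$ by $\ell^dh^dG_\nu(v)$, where

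$$G_\nu(v)=0\quad\text{for }-1\le v\le-\kappa,\qquad g_0\le G_\nu(v)\le1\quad\text{for }\kappa\le v\le1.$$

*Step 4: the priors.* Put $e_\nu=\int G_\nu\,d\mu_\nu$. By Lemma 2, $g_0q\le e_+\le q$ and $e_-\le g_0q/2$. Define

$$M=\Big\lfloor\frac W{h^d(e_+-e_-)}\Big\rfloor,\qquad M_0=Mq,\qquad M'=\lceil M_0e^{4J}\rceil\ge M.$$

Then $M_0\asymp\Delta^{\underline\gamma}/h^d$, so $M_0\ge h^{-\gamma_0/3}$. By (8),

$$M'h^d\lesssim e^{-J}\Delta^{\bar\gamma}\lesssim K^{-\bar\gamma}h^{\beta\bar\gamma}. \tag{11}$$

Thus $\mathcal V$ contains three groups of disjoint cubes of side $2h$, with $M$, $M'$ and $M'$ members.

Under prior $\nu$, add bumps to $f_0$ as follows. The first group receives bumps with i.i.d. heights from $\mu_\nu$. The second receives bumps of height $-\kappa$. The third stays empty. Call the result $\bar f$.

The means of $H_{\bar f}(\nu\Delta)$ under the two priors are

$$H_{f_0}(\Delta)+Mh^de_+\qquad\text{and}\qquad H_{f_0}(\Delta)+W+Mh^de_-.$$

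They differ by at most $h^d$. Choose $z$, the same for both priors, so that the first equals $-20\sqrt{M_0}\,h^d$. Both variances are at most $M_0h^{2d}$. By Chebyshev's inequality, with probability at least $0.99$,

$$H_{\bar f}(\nu\Delta)=-Sh^d,\qquad9\sqrt{M_0}\le S\le31\sqrt{M_0}. \tag{12}$$

If (12) fails, set $f=\bar f$. If it holds, write $S/G_\nu(\kappa)=k+\ell^d$, with $k$ an integer and $1\le\ell^d<2$, and make two corrections. In the second group, switch a uniformly random set of $k$ heights from $-\kappa$ to $\kappa$. In a uniformly random cube of the third group, add a bump with height $\kappa$ and dilation $\ell$. The resulting function $f$ satisfies $H_f(\nu\Delta)=0$ exactly.

The bumps lie in disjoint cubes, so $f$ has bounded Hölder norm. The detection condition follows from (9). By (10) and (11), the bumps contribute to $\{|f-\nu\Delta|\le t\}$ a volume

$$\lesssim M'h^d(Kt/h^\beta)^{\bar\gamma}\lesssim e^{-J}\Delta^{\bar\gamma}(Jt/\Delta)^{\bar\gamma}\lesssim t^{\bar\gamma}.$$

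With Step 2, this proves the margin assumption. On the event (12), we therefore have $(p_0,p_1)\in\mathcal P$ and $C_\alpha^*=\Psi(\nu\Delta)$.

*Step 5: the priors cannot be distinguished.* Only the sample of size $N$ depends on $f$. Replace it by a Poisson process with $2N$ times its density as intensity. This process contains at least $N$ points with probability tending to one.

Lemma 3 applies to the first and third groups with $\lambda=CNh^{2\beta+d}=Cc_3\log N$. It applies to the switches in the second group with $4\kappa^2\lambda$ in place of $\lambda$. Choose $c_3$ so small that $\lambda\le e^{-5}K$ and $e^\lambda\le h^{-\gamma_0/6}$.

First consider the uncorrected functions $\bar f$. Since $M\le N$, Lemma 3 i) bounds the total variation distance between the two laws of the data by

$$N\Big(\sum_{j>K}(e\lambda/K)^j\Big)^{1/2}\le Ne^{-2K}\le1/N.$$

Next condition on $\bar f$. We have $k^2/M'\lesssim e^{-4J}$ and $4\kappa^2\lambda\le J^2/K\le J$. The exponents in Lemma 3 ii) for the two corrections are therefore at most

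$$Ce^{-4J}\,\frac{J^2}Ke^J\lesssim\frac1K\qquad\text{and}\qquad\frac{e^\lambda}{M'}\le h^{\gamma_0/6}.$$

Both tend to zero. The corrections thus change each law by $o(1)$ in total variation.

It follows that, for any estimator, there is a sign $\nu$ under whose prior the estimator misses $\Psi(\nu\Delta)$ by at least $(\Psi(\Delta)-\Psi(-\Delta))/2$ with probability at least $1/2-o(1)$. Since (12) has probability at least $0.99$, we conclude that $\mathcal R_{m,n}\gtrsim\Delta\asymp\vartheta\varepsilon$. ∎

We close this section with three comments. First, the second term of Theorem 1 can matter only if $\underline\gamma\ge1+d/(2\beta)$. As $\underline\gamma\le\gamma_{\max}$, this requires $d=1$ and $\beta\le1/2$. In all other cases, the exponents affect the rate only through their difference.

Second, the corrected threshold tuned for equal exponents does not use their common value, and it stays within $3A\varepsilon$ of the plug-in threshold. This one estimator therefore attains the optimal order for every fixed pair in (2). The gap is needed only to make the constants uniform.

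Third, the restriction $\beta\bar\gamma<d$ is the strict form of the one in the classification lower bound of Audibert and Tsybakov (2007). It is automatic when $d\ge2$ and $\beta<d$, but it cannot be dropped in general. Take $d=1$, $\beta\ge1$, $\bar\gamma=\underline\gamma=1$ and $m\le n$. Let $p_0=1$, and let $p_1$ decrease with slope bounded away from zero. Then $C_\alpha^*=p_1(\alpha)$, and the usual two-point bound gives risk at least of order $m^{-\beta/(2\beta+1)}$. This exceeds the rate in Theorem 1. We do not determine the minimax rate for $\beta\bar\gamma\ge d$.

## 4. Threshold for the Regression Function

Tong (2013) also considers a second sampling scheme. One observes $m$ i.i.d. labeled pairs $(X,Y)$ and $n\ge0$ additional points from class 0. Let $\pi=\mathbb P(Y=1)$. The oracle classifier thresholds the regression function $\eta(x)=\mathbb P(Y=1\mid X=x)$ at

$$D_\alpha^*=\frac{\pi C_\alpha^*}{\pi C_\alpha^*+1-\pi}.$$

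**Theorem 2** *Make the assumptions of Theorem 1 and fix $\pi_0\in(0,1/2]$. The minimax risk for $D_\alpha^*$ over $(p_0,p_1)\in\mathcal P$ and $\pi\in[\pi_0,1-\pi_0]$ is of order*

$$\Big(\underline\gamma-\bar\gamma+\frac1{\log m}\Big)\Big(\frac{\log m}m\Big)^{\frac\beta{2\beta+d}}+(m+n)^{-\frac1{2\underline\gamma}},$$

*with constants that may also depend on $\pi_0$.*

**Proof** Except with exponentially small probability, each label occurs at least $\pi_0m/2$ times. Condition on the labels and estimate $C_\alpha^*$ as in Section 3. The label frequency estimates $\pi$ with risk at most $m^{-1/2}$. Since $D_\alpha^*$ is Lipschitz in $(\pi,C_\alpha^*)$, the upper bound follows.

For the lower bound, take $\pi=1/2$. The data can be simulated from $m$ observations of class 1 and $m+n$ of class 0. Moreover, $C_\alpha^*=D_\alpha^*/(1-D_\alpha^*)$ is Lipschitz on the range of $D_\alpha^*$. The risk is therefore at least a multiple of $\mathcal R_{m,m+n}$. ∎

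## Appendix A. Technical Lemmas

Lemma 1 approximates an indicator by a polynomial. Lemma 2 constructs the priors, and Lemma 3 compares Poisson mixtures. The first two use Bernstein's bound: a polynomial $P$ of degree at most $K$ satisfies

$$|P(z)|\le\big|z+\sqrt{z^2-1}\big|^K\sup_{[-1,1]}|P|,\qquad z\in\mathbb C, \tag{13}$$

with the branch for which the modulus is at least one.

**Lemma 1** *For positive integers $J,K$ with $2J\le K$, there is a polynomial $Q$ of degree at most $K$, with coefficients bounded by $3^K$, such that on $[-1,1]$*

$$0\le Q(u)\le1,\qquad|Q(u)-\mathbb I(u>0)|\le\Big(\frac{12J}{K|u|}\Big)^J.$$

**Proof** We integrate a kernel of Jackson type. Let $k$ be the largest odd integer not exceeding $K/(2J)$, so that $k\ge K/(6J)$. The function

$$V(u)=\Big(\frac{\sin(k\arcsin u)}{ku}\Big)^{2J}$$

is an even polynomial of degree $2J(k-1)$. It satisfies $V(u)\le(k|u|)^{-2J}$ on $[-1,1]$, and $V(u)\ge(2/\pi)^{2J}$ for $|u|\le1/k$.

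Put $Q(u)=\int_{-1}^uV\big/\int_{-1}^1V$. Then $0\le Q\le1$, and the approximation error is at most

$$\min\{1,2/(k|u|)\}^{2J-1},$$

which gives the stated bound. By (13), $|Q|\le(1+\sqrt2)^K$ on the unit circle. Cauchy's formula bounds the coefficients. ∎

**Lemma 2** *Let $0<\rho\le1$, let $1\le J\le K$ be integers, and put $\kappa=\rho J/(40K)$. There are probability measures $\mu_+,\mu_-$ on $E=\{\kappa\le|v|\le1\}$, each with at most $K+2$ support points, that have equal moments up to order $K$ and satisfy*

$$\mu_+(v>0)\ge e^{-4J},\qquad\mu_-(v>0)\le\rho\,\mu_+(v>0).$$

**Proof** Define $w=1$ on $[\kappa,1]$ and $w=\frac\rho2(6e)^{-J}$ on $[-1,-\kappa]$. Let $P$ have degree at most $K$, with $|P|\le w$ on $E$. We first show that $|P(\kappa)|\le\rho$.

Put $S=\sup_{[-1,1]}|P|$. For $|z|\le1/2$, (13) gives

$$|P(z)|\le Se^{K|\operatorname{Im}\arcsin z|}\le Se^{2K|\operatorname{Im}z|}.$$

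Cauchy's estimate on discs of radius $J/(4K)$ yields

$$\frac{|P^{(J+1)}(x)|}{(J+1)!}\le Se^{J/2}\Big(\frac{4K}J\Big)^{J+1},\qquad|x|\le2\kappa.$$

Interpolate $P$ at the points $-\kappa(1+i/J)$, $0\le i\le J$. For $|x|\le\kappa$, the absolute values of the Lagrange basis polynomials sum to at most

$$\sum_{i=0}^J\frac{(3J)^J}{i!(J-i)!}\le(6e)^J.$$

The interpolation remainder is at most $Se^{J/2}(12\kappa K/J)^{J+1}\le\rho S/2$. Hence $|P|\le\rho(1+S)/2$ on $[-\kappa,\kappa]$. Since $|P|\le1$ on $E$, this forces $S\le1$, and so $|P(\kappa)|\le\rho$.

By the Hahn-Banach and Riesz theorems, there is a signed measure $\sigma$ on $E$ with $\int w\,d|\sigma|\le\rho$ and $\int P\,d\sigma=P(\kappa)$ for all $P$ of degree at most $K$. Let $\sigma=\sigma^+-\sigma^-$ be its Jordan decomposition, and put $a=\sigma^+(E)=1+\sigma^-(E)$. The probability measures

$$\mu_+=(\delta_\kappa+\sigma^-)/a,\qquad\mu_-=\sigma^+/a$$

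have equal moments up to order $K$. They satisfy $\mu_+(v>0)\ge1/a$ and $\mu_-(v>0)\le\rho/a$, where $a\le2(6e)^J\le e^{4J}$.

Finally, apply Carathéodory's theorem to the map $v\mapsto(v,\dots,v^K,\mathbb I(v>0))$, which is continuous on $E$. It reduces each measure to $K+2$ support points without changing these quantities. ∎

The last lemma is a Poisson version of standard second moment calculations (Ingster and Suslina, 2003; Cai and Low, 2011).

**Lemma 3** *Let $p$ be a positive density. Let $g_1,\dots,g_M$ have disjoint supports and satisfy $|g_i|\le p$, $\int g_i=0$ and $2N\int g_i^2/p\le\lambda$. For $v\in[-1,1]^M$, let $\mathbb P_v$ be the law of the Poisson process with intensity $2N(p+\sum_iv_ig_i)$.*

*i) If $\mu_+,\mu_-$ are probability measures on $[-1,1]$ with equal moments up to order $K$, then the mixtures of $\mathbb P_v$ under $\mu_+^{\otimes M}$ and $\mu_-^{\otimes M}$ are at total variation distance at most $M(\sum_{j>K}\lambda^j/j!)^{1/2}$.*

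*ii) If $v$ is the indicator of a uniformly random set of $k$ indices, then the $\chi^2$ divergence of the mixture from $\mathbb P_{\mathbf 0}$ is at most $\exp\{k^2(e^\lambda-1)/M\}-1$.*

**Proof** Put $\lambda_i=2N\int g_i^2/p$. The restrictions of the process to the different supports are independent. Under $\mathbb P_{\mathbf 0}$, the likelihood ratios on the $i$th support satisfy $\mathbb EL_uL_{u'}=\exp(\lambda_iuu')$.

For i), expanding the exponential gives

$$\mathbb E\Big(\int L_u\,d(\mu_+-\mu_-)\Big)^2=\sum_j\frac{\lambda_i^j}{j!}\Big(\int u^j\,d(\mu_+-\mu_-)\Big)^2\le4\sum_{j>K}\frac{\lambda^j}{j!}.$$

The total variation distance on this support is at most half the square root of this quantity. Summing over $i$ proves the claim.

For ii), $1+\chi^2\le\mathbb Ee^{\lambda T}$, where $T$ is the size of the intersection of two independent random sets. This variable is hypergeometric. By Theorem 4 of Hoeffding (1963), its moment generating function is at most that of a binomial variable with parameters $k$ and $k/M$. Thus

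$$1+\chi^2\le\Big(1+\frac kM(e^\lambda-1)\Big)^k\le\exp\Big\{\frac{k^2}M(e^\lambda-1)\Big\}.$$

∎
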